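# Block decomposition without proximal terms: the exact complexity exponent of best-response methods for composite two-player Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-decomposition methods for the two-player composite Nash equilibrium (CNE) problem let each player minimize its own loss plus a proximal term. This article asks what can be computed when the proximal term is removed, so that a method sees only exact best responses. We consider monotone CNE problems on bounded strategy sets of arbitrary dimension. Each smooth loss is 1-strongly convex in its player's variable, one of them has condition number at most $\kappa>1$ in that variable, and the coupling is $L$-Lipschitz. For fixed $L\ge\kappa$, it is shown that the worst-case number of best responses needed to find an $\varepsilon$-Nash equilibrium is $\varepsilon^{-p(\kappa)+o(1)}$ as $\varepsilon\to0$, where

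$$p(\kappa)=\frac{\pi}{8\arctan(1/\sqrt\kappa)}.$$

The upper bound holds for every $L$ and is attained by fictitious play with fixed weights. The lower bound holds for all randomized methods. Finally, it is shown that best responses yield a linear rate if monotonicity is replaced by the stronger convexity condition that He and Monteiro use for their ergodic bounds.

**Keywords:** Nash equilibrium, monotone game, block decomposition, best response, fictitious play, complexity.

**AMS subject classifications:** 90C60, 90C25, 91A26, 47H05, 65K15.

## 1 Introduction

Let $g_1,g_2$ be proper closed convex functions with domains $X,Y$, and let $\Psi_1,\Psi_2$ be differentiable. The CNE problem asks for a pair $(x,y)$ with $x=R_1(y)$ and $y=R_2(x)$, where

$$R_1(y):=\operatorname*{argmin}_{x\in X}\{\Psi_1(x,y)+g_1(x)\},\qquad R_2(x):=\operatorname*{argmin}_{y\in Y}\{\Psi_2(x,y)+g_2(y)\}\tag{1}$$

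are the *best responses*. The block-decomposition hybrid proximal-extragradient (BD-HPE) framework of [11] solves it by adding a term $\|\cdot-w_0\|^2/(2\lambda)$ to each problem in (1). He and Monteiro [6] accelerate this framework by making the stepsize $\lambda$ as large as the coupling permits. They obtain pointwise bounds for monotone problems, and ergodic bounds under a stronger convexity condition.

It is natural to ask what happens at $\lambda=\infty$, where the subproblems become (1). This is the situation of a coordinator who can observe how the players react but cannot modify their objectives. The limit is singular. A prox solution $z$ reveals the subgradient $(w_0-z)/\lambda$, whereas a best response only locates a point where a subgradient vanishes.

Our main contribution is to determine the exact complexity exponent in this limit for monotone problems with strongly convex players and bounded strategy sets. Suppose that one player has condition number $\kappa>1$ and that the coupling may be as strong as that player's curvature. Then the optimal gap after $N$ best responses is

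$$N^{-\frac8\pi\arctan(1/\sqrt\kappa)+o(1)}.$$

The exponent is unaffected by the nonsmooth terms, by the smoothness of the other player, or by further increases of the coupling. On the same problems, the exact BD-HPE method attains gap $\mathcal O(1/N)$ by Theorem 2.3(a) of [6]. Best responses therefore improve on that bound when $\kappa<3+2\sqrt2$, and no best-response method can match it when $\kappa>3+2\sqrt2$. Under the convexity condition of [6] the obstruction disappears, and a linear rate is possible.

The article is organized as follows. Section 2 states the main result and collects properties of best responses. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 treats the convexity condition. Two technical proofs are given in the appendices.

### 1.1 Previous most related works

Since [6], sharp bounds for saddle-point problems have been obtained for gradient oracles [14], and decoupled methods based on regularized subproblems have been developed in [10]. These methods use information that (1) does not supply.

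Averaging best responses goes back to Brown [2]. Uryas'ev and Rubinstein [16] prove convergence of relaxed best responses under convexity assumptions on the Nikaido–Isoda function. Hofbauer and Sorin [8] prove exponential decay of the gap along continuous-time best-response dynamics in convex-concave zero-sum games. Section 5 is a discrete-time development of these ideas.

For strongly monotone games, Parise and Ozdaglar [12] give examples in which discrete best-response dynamics oscillate. The recent preprint [4, Theorem 9.5] constructs attracting periodic orbits for the continuous-time dynamics. These results concern particular dynamics, whereas our lower bound concerns all methods. Hazan and Koren [5] and Assos et al. [1] study best-response complexity in a different model, with mixed strategies and access to payoff values. We know of no published matching bounds for the class considered here.

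Several of our tools are borrowed. The upper bound uses the multiplier idea of Zames and Falb [19], fractional convolution weights as in Lubich [9], and Widman's hole-filling argument [17]. The lower bound starts from the shift chain used for fixed-point problems (see [13]). It also uses an angle estimate of Helson–Szegő type [7] and random rotations as in [3, 18].

### 1.2 Notation and basic definitions

Strategy spaces are finite-dimensional and Euclidean. A map $F$ is $c$-*co-coercive* if $c\langle F(u)-F(u'),u-u'\rangle\ge\|F(u)-F(u')\|^2$ for all $u,u'$ in its domain.

For vector sequences indexed by $\mathbb Z$, the norm and inner product are those of $\ell^2$, and $(Sx)_k:=x_{k-1}$. A bounded function of $\zeta$ on the unit circle is identified with the Fourier multiplier obtained by substituting $S$ for $\zeta$. If its Fourier coefficients are summable, it also acts on bounded sequences. We call it a *generator* if it equals $\sum_{j\in\mathbb Z}m_j(1-\zeta^j)$ with summable $m_j\ge0$. A real-valued generator has $m_j=m_{-j}$.

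A *Bernstein function* will mean a function $f$ on $(0,\infty)$ with $f(0+)=0$ and completely monotone derivative. We use three standard facts [15, Chapters 3 and 7].

- Such functions extend holomorphically to the right half-plane, continuously up to its boundary, with nonnegative real part.
- They are closed under composition.
- They include $1/\sum_ic_iu^{-a_i}$ for finite sums with $c_i>0$ and $a_i\in[0,1]$ not all zero.

Taylor expansion gives, for $c>0$ and $|u|\le1$,

$$f(c(1-u))=\sum_{j\ge1}f_j(1-u^j),\qquad f_j\ge0,\qquad \sum_jf_j=f(c).\tag{2}$$

Hence a Bernstein function of a generator is a generator.

## 2 Best-response methods for CNE problems

This section has two parts. The first defines the problem class and states the main theorem. The second reduces the problem to the first player's space.

### 2.1 The problem class and the main result

For $\kappa>1$ and $L>0$, let $\mathcal G(\kappa,L)$ be the class of CNE problems, in any dimension, that satisfy the following conditions for all $(x,y)\in X\times Y$:

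**N.1** $X$ and $Y$ are closed subsets of the unit balls, $\Psi_1$ and $\Psi_2$ are continuously differentiable near $X\times Y$, and $\Psi_1(\cdot,y)$ and $\Psi_2(x,\cdot)$ are 1-strongly convex on $X$ and $Y$;

**N.2** $\nabla_x\Psi_1(x,\cdot)$ and $\nabla_y\Psi_2(\cdot,y)$ are $L$-Lipschitz on $Y$ and $X$;

**N.3** $(\nabla_x\Psi_1,\nabla_y\Psi_2)$ is monotone on $X\times Y$;

**N.4** $\nabla_x\Psi_1(\cdot,y)-I$ is $(\kappa-1)$-co-coercive on $X$.

Condition N.3 is condition A.3 of [6]. Condition N.4 holds when $\Psi_1$ is $C^2$ with $I\preceq\nabla_{xx}^2\Psi_1\preceq\kappa I$ on $X\times Y$. Other radii and strong convexity moduli reduce to N.1 by rescaling. The players may be relabeled so that the first is the better conditioned.

As in [6], $\operatorname{gap}(x,y)$ is the sum of the amounts by which the two players can reduce their losses unilaterally. An $\varepsilon$-*Nash equilibrium* is a pair with gap at most $\varepsilon$. By N.1,

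$$\operatorname{gap}(x,y)\ge\tfrac12\|x-R_1(y)\|^2+\tfrac12\|y-R_2(x)\|^2.\tag{3}$$

A *best-response method* knows $X,Y,\kappa,L$. It evaluates $R_1$ and $R_2$ at adaptively chosen feasible points and outputs a point of $X\times Y$. It may use randomness and unlimited computation. Let $N_{\kappa,L}(\varepsilon)$ be the least $N$ for which some such method, using at most $N$ evaluations, finds an $\varepsilon$-Nash equilibrium of every problem in $\mathcal G(\kappa,L)$ with probability at least $1/2$. Define

$$\alpha:=\frac{\kappa-1}{\kappa+1},\qquad s_*:=\frac2\pi\arccos\alpha=\frac4\pi\arctan\frac1{\sqrt\kappa}.$$

**Theorem 2.1.** *If $L\ge\kappa>1$, then*

$$\lim_{\varepsilon\downarrow0}\frac{\log N_{\kappa,L}(\varepsilon)}{\log(1/\varepsilon)}=\frac1{2s_*}=p(\kappa).$$

*The same holds if only deterministic methods are allowed.*

The theorem follows from Theorems 3.1 and 4.1 by letting $s\to s_*$. Two comments are in order. First, $p(\kappa)\to1/2$ as $\kappa\downarrow1$, and $p(\kappa)\sim\pi\sqrt\kappa/8$ as $\kappa\to\infty$. Thus no single power of $1/\varepsilon$ suffices for all $\kappa$. Second, the hypothesis $L\ge\kappa$ is used only for the lower bound. Some restriction is necessary, since $R_1\circ R_2$ is a contraction when $L<1$. For $1<L<\kappa$, our results place the exponent between $p(L)$ and $p(\kappa)$ without determining it.

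### 2.2 Properties of the best-response map

Fix a problem in $\mathcal G(\kappa,L)$. Put $T:=R_1\circ R_2$, $d(x):=x-Tx$ and $\ell:=L^2+4$. Define

$$G(x):=\frac{2\nabla_x\Psi_1(x,R_2(x))}{\kappa+1},\qquad \xi(x):=-\frac{2\nabla_x\Psi_1(Tx,R_2(x))}{\kappa+1},\qquad g:=\frac{2g_1}{\kappa+1},$$

and let $\mathcal A:=G+\partial g$.

**Lemma 2.2.** *The map $T$ has a fixed point $x^*$, and the following statements hold for every $x\in X$:*

*(a) $R_1$ and $R_2$ are $L$-Lipschitz, and $G$ is monotone and $(L^2+2)$-Lipschitz;*

*(b) $\xi(x)\in\partial g(Tx)$ and $\|G(x)+\xi(x)-d(x)\|\le\alpha\|d(x)\|$;*

*(c) $\mathcal A(Tx)$ contains a vector of norm at most $\ell\|d(x)\|$, and every $v\in\mathcal A(u)$ satisfies $\|d(u)\|\le\kappa\|v\|$ and $\operatorname{gap}(u,R_2(u))\le\kappa^2\|v\|^2$;*

*(d) there is a 3-Lipschitz path $\pi_x:[0,1]\to X$ from $Tx$ to $x^*$ along which $\|d(\cdot)\|\le3\kappa\ell\|d(x)\|$.*

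*Proof.* (a) The optimality conditions for (1), together with N.1 and N.2, give

$$\|R_1(y)-R_1(y')\|^2\le L\|y-y'\|\|R_1(y)-R_1(y')\|,$$

and likewise for $R_2$. Brouwer's theorem then yields $x^*$. The Lipschitz bound for $G$ follows from N.2 and N.4. Now apply N.3 to $(x,R_2(x))$ and $(x',R_2(x'))$. The second block contributes a nonpositive term, because $-\nabla_y\Psi_2(x,R_2(x))\in\partial g_2(R_2(x))$. Hence $G$ is monotone.

(b) The inclusion is the optimality condition for $Tx$. The inequality is N.4 at the points $x$ and $Tx$, after completing the square.

(c) For the first claim, take $G(Tx)+\xi(x)$ and use (a) and (b). For the second, note that $(\kappa+1)v/2$ is a subgradient at $u$ of the 1-strongly convex function $\Psi_1(\cdot,R_2(u))+g_1$, whose minimizer is $Tu$.

(d) For every $u$ and $\lambda>0$, the continuous self-map $x\mapsto(I+\lambda\partial g)^{-1}(u-\lambda G(x))$ of $X$ has a fixed point. Thus $\mathcal A$ is maximal monotone, and $0\in\mathcal A(x^*)$ by (c).

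Let $v\in\mathcal A(Tx)$ be the vector from (c). If $v=0$, use the line segment, since $\mathcal A^{-1}(0)$ is convex. Otherwise set

$$\lambda=1/\|v\|,\qquad u_\theta=(1-\theta)(Tx+\lambda v)+\theta x^*,\qquad \pi_x(\theta)=(I+\lambda\mathcal A)^{-1}u_\theta.$$

We have $\|u_0-x^*\|\le3$, and both the resolvent and the identity minus the resolvent are nonexpansive. Hence $\pi_x$ is 3-Lipschitz, and $(u_\theta-\pi_x(\theta))/\lambda\in\mathcal A(\pi_x(\theta))$ has norm at most $3\|v\|$. Now use (c). □

## 3 A weighted fictitious play method

This section proves the upper bound. We describe the method, establish an estimate for two-sided sequences, and then localize that estimate in time. Throughout, $s\in(0,s_*)$ is fixed and $C$ denotes constants depending only on $(\kappa,L,s)$.

### 3.1 The method

Let $\Delta:=\cos(\pi s/2)-\alpha>0$. With a sufficiently small absolute constant $c_0\in(0,1)$, set $\delta:=c_0s\Delta^2/\ell^2$ and $\tau:=\delta^{1/\delta}$. Define

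$$H(q):=\frac1{q^{-\delta}+\delta q^{-s}},\qquad K:=\frac1{1+H},\qquad B:=1-K=HK.$$

Both $H$ and $B$ are Bernstein functions. When used as multipliers, all three functions are evaluated at $q=(1-\zeta)/\tau$. By (2),

$$H=\sum_{j\ge1}h_j(1-\zeta^j),\qquad K=\sum_{j\ge0}p_j\zeta^j,\qquad h_j,p_j\ge0,\qquad \sum_jp_j=1.$$

**[WFP] Weighted fictitious play:**

0) Choose $x_0\in X$ and an integer $N\ge2$, and set $k=0$;

1) compute $t_k=R_1(R_2(x_k))$;

2) if $k<N$, set
$$x_{k+1}=\sum_{j=0}^kp_jt_{k-j}+\Big(1-\sum_{j=0}^kp_j\Big)x_0,$$
increase $k$ by one, and return to step 1;

3) choose $i\le N$ minimizing $\|x_i-t_i\|$, and output $(t_i,R_2(t_i))$.

**end**

**Theorem 3.1.** *Let $\kappa>1$, $L>0$ and $0<s<s_*$. On every problem in $\mathcal G(\kappa,L)$, WFP uses $2N+3$ best responses and outputs a pair with gap at most $CN^{-2s}\log^4N$.*

The term $q^{-s}$ in $H$ determines the rate, while the term $q^{-\delta}$ controls the effect of $g_1$. The constant $C$ is independent of the dimension but very large, and we make no claim of practical efficiency.

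Since $\operatorname{Re}q\ge0$ and $|q|\le2/\tau$, we have

$$|\arg H|\le\pi s/2,\qquad |K|\le1,\qquad |B|\le1,\qquad |1-\zeta|\le4\delta|H|.\tag{4}$$

The last inequality follows from $|1-\zeta|/|H|\le2\tau^\delta+2\delta\tau^s$.

For any sequence $x=(x_k)_{k\in\mathbb Z}$ in $X$, define its *defect* by

$$f(x)_k:=(Hx)_k+x_k-Tx_{k-1}.$$

Continue the WFP recursion indefinitely, and put $x_k=t_k=x_0$ for $k<0$. Then $x=KSt$, so the WFP iterates satisfy

$$f(x)_k=0\qquad\forall k\ge1.\tag{5}$$

### 3.2 An estimate for two-sided sequences

Let $\Lambda:=H+\bar H$, which is a real generator. The next lemma is proved in Appendix A.

**Lemma 3.2.** *There are a generator $M$, a real generator $W$ and an absolute constant $C_0$ such that*

$$|\Lambda K-M|\le C_0\delta|B|^2,\qquad |B|^2\le W\le3|B|^2.$$

**Proposition 3.3.** *If $x$ is a sequence in $X$ with $x_k=x^*$ for all but finitely many $k$, and $d_k:=d(x_k)$, then*

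$$\|Hx\|+\|d\|\le C\|f(x)\|.$$

*Proof.* In this proof, $x,t,G,\xi$ denote the finitely supported sequences

$$x_k-x^*,\qquad Tx_k-x^*,\qquad G(x_k)-G(x^*),\qquad \xi(x_k)-\xi(x^*).$$

Put $u=Hx$ and $w=G+\xi$, and let $f$ be the defect. Lemma 2.2(b) gives $G(x^*)+\xi(x^*)=0$ and $\|w-d\|\le\alpha\|d\|$.

For a real generator $M'$ with coefficients $m_j$, we have

$$\langle a,M'b\rangle=\tfrac12\sum_{j,k}m_j\langle a_k-a_{k-j},b_k-b_{k-j}\rangle.$$

Lemmas 2.2(a) and 3.2 therefore give

$$\langle G,\Lambda x\rangle\ge0,\qquad \|BG\|^2\le\langle G,WG\rangle\le\ell^2\langle x,Wx\rangle\le3\ell^2\|u\|^2.\tag{6}$$

Let $\tilde g(v)=g(x^*+v)-g(x^*)-\langle\xi(x^*),v\rangle$. Then $\langle\xi_k,t_k-t_{k-j}\rangle\ge\tilde g(t_k)-\tilde g(t_{k-j})$, and the right side sums to zero over $k$. Hence

$$\langle\xi,Mt\rangle\ge0.\tag{7}$$

Set $r:=u+d=f-(I-S)t$. Since $T$ is $L^2$-Lipschitz, (4) yields

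$$\|r\|\le\|f\|+4\delta L^2\|u\|.\tag{8}$$

Suppose that $\|f\|<\delta\|u\|$. Then $\|r\|\le4\delta\ell\|u\|\le\Delta\|u\|/4$. It follows that $\|w\|\le4\|u\|$, and so $\|B\xi\|\le3\ell\|u\|$ by (6). Moreover, $x=K(t+r)$, which gives $\|Bt\|=\|u-Br\|\le2\|u\|$. Using (6), (7), Lemma 3.2 and $|\Lambda K|\le2|B|$, we obtain

$$\begin{aligned}\langle w,\Lambda x\rangle&\ge\langle\xi,(\Lambda K-M)t\rangle+\langle\xi,\Lambda Kr\rangle\\&\ge-\|B\xi\|\big(C_0\delta\|Bt\|+2\|r\|\big)\ge-(6C_0+24)\delta\ell^2\|u\|^2.\end{aligned}$$

On the other hand, Parseval's identity and (4) give

$$\langle u,\Lambda x\rangle=\tfrac12\|\Lambda x\|^2,\qquad \|\Lambda x\|\ge2(\alpha+\Delta)\|u\|.$$

Also, $\|w+u\|\le\alpha\|d\|+\|r\|\le(\alpha+\Delta/2)\|u\|$. Thus

$$\langle w,\Lambda x\rangle\le\|\Lambda x\|\big(\|w+u\|-\tfrac12\|\Lambda x\|\big)\le-\Delta^2\|u\|^2.$$

These two bounds are incompatible when $c_0$ is small. Therefore $\|u\|\le\|f\|/\delta$, and (8) bounds $d=r-u$. □

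### 3.3 Iteration-complexity of the method

The WFP iterates need not equal $x^*$ outside a finite window. However, the paths of Lemma 2.2(d) connect both ends of a window to $x^*$ with a small defect. For a set $I$ of positive indices, define along the WFP iterates

$$\mathcal E(I):=\sum_{k\in I}\big(\|(Hx)_k\|^2+\|d(x_k)\|^2\big).$$

The following lemma is proved in Appendix B.

**Lemma 3.4.** *Let $n\ge1$, and let $I^+\subseteq[1,N]$ be obtained from an integer interval $I$ by adding $3n$ indices at each end. Then*

$$\mathcal E(I)\le C\,\mathcal E(I^+\setminus I)+CNn^{-2s}.$$

*Proof of Theorem 3.1.* Adding $C\mathcal E(I)$ to both sides in Lemma 3.4 gives

$$\mathcal E(I)\le\vartheta\,\mathcal E(I^+)+Nn^{-2s},\qquad \vartheta:=C/(C+1)<1.$$

We may assume that $N$ is large. Apply this inequality $l=\lceil\log^2N\rceil$ times with $n=\lfloor N/(10l)\rfloor$, starting from $I=[N/3,2N/3]\cap\mathbb Z$. Since $X$ is bounded, $\mathcal E([1,N])\le CN$. Hence

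$$\min_{k\le N}\|d(x_k)\|^2\le C(\vartheta^l+n^{-2s})\le CN^{-2s}\log^4N.$$

Lemma 2.2(c) converts this into the stated bound on the gap. □

## 4 A matching lower bound

This section proves the following result. We first construct a hard affine monotone map. We then build a game whose best responses disclose only one new direction of that map at a time, and finally hide the directions by a random rotation.

**Theorem 4.1.** *Let $\kappa>1$ and $s_*<s<1$. There is $C=C(\kappa,s)$ with the following property. For every randomized best-response method using $N\ge2$ evaluations, there is a problem in $\mathcal G(\kappa,\kappa)$ on which its output satisfies*

$$\operatorname{gap}(x,y)\ge C^{-1}N^{-2s}(\log 2N)^{-C}$$

*with probability at least $3/4$. In this problem, $g_1$ and $g_2$ are indicators of the unit ball, the functions $\Psi_i$ are $C^\infty$, both players' own Hessians lie between $I$ and $\kappa I$, and $R_2$ is the identity.*

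Apart from $\alpha$ and $s_*$, the notation of this section is local, and constants depend only on $(\kappa,s)$. Put $\alpha_0:=\cos(\pi s/2)<\alpha$. Fix $\alpha_0<\alpha_1<\alpha_2<\alpha$ and $\delta\in(0,1/4]$ such that

$$\alpha_0/\sqrt{1-2\delta}+4\delta\le\alpha_1.\tag{9}$$

Let $n:=N+1$, and let $E_k\subseteq\mathbb R^n$ be the span of the first $k$ coordinate vectors.

### 4.1 A hard affine map

**Lemma 4.2.** *There are a matrix $Q$, a vector $\bar z$, subspaces $F_0\subset\dots\subset F_n$ of $\mathbb R^n$ and a number $\rho=cn^{-s}\le1$, with $c>0$ constant, such that:*

*(a) $\langle Qz,z\rangle\ge\|Qz\|^2$ for all $z$, $\|Q\|\le\delta/4$ and $\|\bar z\|=\delta$;*

*(b) $\operatorname{dist}(f,E_k)\le\alpha_0\|f\|$ for every $f\in F_k$;*

*(c) if $k<n$ and $\operatorname{dist}(z,E_k)\le\rho$, then $\phi=Q(z-\bar z)$ satisfies $\|\phi\|\ge\rho$ and $\operatorname{dist}(\phi,F_{k+1})\le\delta\|\phi\|$.*

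*Proof.* Let $\beta=(1-s)/2$ and $\gamma=\cos\pi\beta=\sqrt{1-\alpha_0^2}$. With $S_n$ denoting the $n\times n$ lower shift matrix, define

$$V=(I-S_n)^{-\beta},\qquad J=V(I-S_n)V^\top,\qquad F_k=VE_k.$$

The matrix $J$ is monotone because $\|S_n\|\le1$.

Extend $u\in E_k$ by zero to $\mathbb Z$. Let $\tilde V$ be convolution with symbol $(1-\zeta)^{-\beta}$, which is square integrable and has argument of modulus at most $\pi\beta/2$. Parseval's identity gives

$$\|\tilde V^*u\|=\|\tilde Vu\|,\qquad \langle\tilde Vu,\tilde V^*u\rangle\ge\gamma\|\tilde Vu\|^2.$$

The supports of these two sequences meet only in $[1,k]$. Therefore the first $k$ coordinates of $Vu$ have norm at least $\gamma\|\tilde Vu\|\ge\gamma\|Vu\|$, which proves (b).

For $k=n$, the same argument gives $\|V^\top u\|\ge\gamma\|\tilde Vu\|\ge\gamma\|Vu\|$. Thus $\|V^{-1}V^\top\|=\|VV^{-\top}\|\le1/\gamma$. Since $J=(I-S_n)^sV^{-1}V^\top$, we get $\|J\|\le2/\gamma$.

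Let $z^*=V^{-\top}\mathbf 1$. Its entries, in reverse order, are $\prod_{i=1}^j(1-\beta/i)\le(j+1)^{-\beta}$ for $0\le j<n$. Hence $\|z^*\|^2\le n^s/s$. For $z\in E_k$ with $k<n$, the vector $u=(I-S_n)(V^\top z-\mathbf 1)$ lies in $E_{k+1}$, and its entries sum to $-1$. Consequently,

$$J(z-z^*)=Vu\in F_{k+1},\qquad \langle J(z-z^*),z^*\rangle=-1.\tag{10}$$

Now set

$$J_0=\frac{\delta\gamma}8J,\qquad Q=(I+J_0)^{-1}J_0,\qquad \bar z=\frac{\delta z^*}{\|z^*\|},\qquad \rho=\frac{\delta^2\gamma s}{24}\,n^{-s}.$$

Statement (a) holds because $J_0$ is monotone and $\|J_0\|\le\delta/4$.

For (c), take $z'\in E_k$ with $\|z-z'\|\le\rho$. After scaling, (10) shows that $f=J_0(z'-\bar z)$ lies in $F_{k+1}$ and has norm at least $3\rho$. Since $(I+J_0)\phi=f+J_0(z-z')$, we have $\|\phi-f\|\le\frac\delta4(\|\phi\|+\rho)$. Both claims in (c) follow. □

### 4.2 From the affine map to a game

Let $U$ be a $D\times n$ matrix with orthonormal columns $u_1,\dots,u_n$. Let $X=Y$ be the unit ball of $\mathbb R^D$, and let $m:=\lceil2\log(4/\rho)\rceil=\mathcal O(\log n)$. Define the following functions of $y$:

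$$\phi=Q(U^\top y-\bar z),\qquad \mu=4\exp\big(m(\|y\|^2-1)\big),$$

$$a=U\phi+\mu y,\qquad r=\big(\|\phi\|^2+\|\mu y\|^2+\rho^2\big)^{1/2}.$$

On $Y$ we have $\|\phi\|\le1$, $\mu\le4$ and $r\le5$. Fix smooth functions $\theta,\omega_1,\omega_2$ with values in $[0,1]$ such that

- $\theta=1$ on $[0,\delta^2]$ and $\theta=0$ on $[4\delta^2,\infty)$;
- $\omega_1=0$ on $[0,1/8]$ and $\omega_1=1$ on $[1/4,\infty)$;
- $\omega_2=1$ on $[0,\alpha_1^2]$ and $\omega_2=0$ on $[\alpha_2^2,\infty)$.

Let $\Theta$ be the diagonal matrix with entries $\theta(\operatorname{dist}(\phi,F_{j-1})^2/r^2)$, $1\le j\le n$. The vector $e:=U\Theta\phi$ is the part of $a$ that will be concealed. Define

$$Z:=\omega_1\Big(\frac{\|a\|^2}{r^2}\Big)\,\omega_2\Big(\frac{\|e\|^2}{\|a\|^2}\Big)\frac{ae^\top+ea^\top-\langle a,e\rangle I}{\|a\|^2},\qquad A:=(1+\alpha)(I-Z)^{-1},$$

with $Z=0$ where $a=0$. The symmetric matrix in the numerator has norm $\|a\|\|e\|$ and maps $a$ to $\|a\|^2e$. Thus $\|Z\|\le\alpha_2$. It follows that $1+\alpha$ and the spectrum of $A$ lie in a fixed compact subinterval of $(1,\kappa)$.

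Finally, choose a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,9]$ and with $\sup_t(|t\chi'(t)|+|t^2\chi''(t)|)$ a sufficiently small constant. A slowly varying function of $\log t$ has these properties. For $\eta>0$, define

$$\Phi(v,y):=\frac{1+\alpha}2\|v\|^2+\frac12\chi\Big(\frac{\|v\|^2}{\eta^2r^2}\Big)\big\langle v,(A-(1+\alpha)I)v\big\rangle,$$

$$\Psi_1(x,y):=\Phi(y-x,y)+\eta\langle a(y),x\rangle,\qquad \Psi_2(x,y):=\Phi(y-x,y).\tag{11}$$

Let $g_1$ and $g_2$ be the indicator of the unit ball.

**Lemma 4.3.** *Let $\eta=m^{-C_1}$ for a sufficiently large constant $C_1$. Then (11) belongs to $\mathcal G(\kappa,\kappa)$, both own Hessians lie between $I$ and $\kappa I$, and $R_2(x)=x$.*

*Proof.* For $y\in Y$, let $|q|_y^2:=\|QU^\top q\|^2+\mu\|q\|^2$. Then $|q|_y\le3\|q\|$, and Lemma 4.2(a) gives

$$\langle a'(y)q,q\rangle\ge|q|_y^2.\tag{12}$$

Say that a scalar, vector or matrix function $\psi$ of $y$ has *order* $j$ if

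$$\|\psi^{(i)}(y)[q,\dots,q]\|\le m^Cr^{j-i}|q|_y^i\qquad(i=0,1,2),$$

with $C$ independent of $n,D,U$ and $\eta$. Matrices carry the operator norm.

The affine function $\phi$ has order 1. So does $\mu y$, because its derivatives are bounded by $m^C\mu\|q\|^i$, while $\mu\le4$ and $r\le5$. By the product and chain rules:

- orders add under products;
- the reciprocal of an order-2 function has order $-2$ wherever that function is at least $r^2/8$;
- our cutoffs preserve order 0;
- inversion preserves order 0 for matrices with bounded inverse.

Hence $r^2$ and each $\operatorname{dist}(\phi,F_j)^2$ have order 2. The matrix $\Theta$ has order 0, since the norm of a diagonal matrix is its largest absolute entry. Then $a$ and $e$ have order 1, and $Z$ and $A$ have order 0.

The second term of $\Phi$ vanishes unless $\|v\|\le C\eta r$. Differentiating it, and using that $a$ has order 1, we obtain with some $b=m^C$

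$$|\Phi_{vy}[h,q]|\le b\eta\|h\||q|_y,\qquad |\Phi_{yy}[q,q]|\le b\eta^2|q|_y^2,\qquad \|a'(y)q\|\le b|q|_y.\tag{13}$$

Furthermore, $\Phi_{vv}$ differs from $\chi A+(1-\chi)(1+\alpha)I$ by at most a constant times $\sup_t(|t\chi'|+|t^2\chi''|)$. By the choice of $\chi$, the spectrum of $\Phi_{vv}$ also lies in a fixed compact subinterval of $(1,\kappa)$.

By (13), each block of the Jacobian of $(\nabla_x\Psi_1,\nabla_y\Psi_2)$ equals $\pm\Phi_{vv}+\mathcal O(b\eta)$, with the plus sign on the diagonal. For large $C_1$, this gives N.1, N.2, N.4 and the Hessian bounds.

It remains to check N.3. In a direction $(p,q)$, with $h=q-p$, the quadratic form of the Jacobian is

$$\Phi_{vv}[h,h]+2\Phi_{vy}[h,q]+\Phi_{yy}[q,q]+\eta\langle a'(y)q,q-h\rangle.$$

By (12) and (13), this is at least

$$\|h\|^2-3b\eta\|h\||q|_y+(\eta-b\eta^2)|q|_y^2,$$

which is nonnegative when $\eta\le1/(4b^2)$. Finally, $\Phi(v,y)\ge\|v\|^2/2$ and $\Phi(0,y)=0$, so $R_2(x)=x$. □

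Call $y\in Y$ *$k$-good* if $k<n$ and $\operatorname{dist}(U^\top y,E_k)\le\rho$. With $P_i$ denoting the projection onto $E_i$, put

$$R^{(i)}(y):=y-\frac\eta{1+\alpha}\big(\mu y+UP_i(I-\Theta)\phi\big).$$

**Lemma 4.4.** *Each $R^{(i)}$ maps $Y$ into $X$. If $y$ is $k$-good, then $R_1(y)=R^{(k+1)}(y)$ and $\operatorname{gap}(x,y)\ge(\eta\rho/(4\kappa))^2$ for every $x\in X$.*

*Proof.* We may assume $\eta\le1/(2m)\le1/4$. Then

$$\|R^{(i)}(y)\|\le\|y\|+\eta(1-\mu\|y\|)/(1+\alpha).$$

If $\|y\|^2\ge1-1/m$, then $\mu\|y\|\ge1$. Otherwise $\|y\|\le1-1/(2m)$. In both cases $\|R^{(i)}(y)\|\le1$.

Let $y$ be $k$-good. By Lemma 4.2(c), $\|\phi\|\ge\rho$ and $(I-\Theta)\phi\in E_{k+1}$. By Lemma 4.2(a), $\langle\phi,U^\top y\rangle\ge\langle\phi,\bar z\rangle\ge-\delta\|\phi\|$. Also,

$$\mu\|\phi\|\le\|\phi\|^2+\|\mu y\|^2.$$

Indeed, $\mu\le2\|\mu y\|$ if $\|y\|\ge1/2$, and $\mu\le\rho\le\|\phi\|$ otherwise. Therefore

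$$\|a\|^2\ge(1-2\delta)\big(\|\phi\|^2+\|\mu y\|^2\big)\ge r^2/4.\tag{14}$$

If $\Theta\ne0$, let $j$ be the first index with $\Theta_{jj}>0$. Then $\operatorname{dist}(\phi,F_{j-1})\le2\delta r$. Lemma 4.2(b), (14) and (9) give

$$\|e\|\le\operatorname{dist}(\phi,E_{j-1})\le\alpha_0\|\phi\|+2\delta r\le\alpha_1\|a\|.$$

The bound $\|e\|\le\alpha_1\|a\|$ is trivial if $\Theta=0$. Both cutoffs in $Z$ thus equal one, and so $Za=e$.

The vector $v:=\eta A^{-1}a=\eta(a-e)/(1+\alpha)$ has norm less than $3\eta r$. Hence $\nabla_v\Phi(v,y)=Av=\eta a$. This means that $\nabla_x\Psi_1(\cdot,y)$ vanishes at the feasible point $y-v=R^{(k+1)}(y)$, which is therefore $R_1(y)$.

Finally, (3) and $R_2(x)=x$ give $\operatorname{gap}(x,y)\ge\|v\|^2/4$, while $\|v\|\ge\eta\|a\|/\kappa\ge\eta\rho/(2\kappa)$. □

### 4.3 Proof of Theorem 4.1

Choose $U$ uniformly at random, with $D\ge2n+16n^2/\rho^2$, and fix the random seed of the method. Evaluations of $R_2$ carry no information. We may therefore assume that the method evaluates $R_1$ at $y_1,\dots,y_N$ and outputs a pair with second component $y_n$.

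Consider an auxiliary run in which query $i$ is answered by $R^{(i)}(y_i)$. This answer depends on $U$ only through $U^\top y_i$ and $u_1,\dots,u_i$. If every $y_i$ in this run is $(i-1)$-good, then Lemma 4.4 shows that the run coincides with the true one and that its output has the required gap.

The history $(U^\top y_j,u_j)_{j<i}$ determines $y_i$ and $W_i:=\operatorname{span}\{y_j,u_j:j<i\}$. This history is unchanged if $U$ is multiplied by an orthogonal map that fixes $W_i$ pointwise. The conditional law of $U$ is thus invariant under all such maps.

Let $\hat y_i$ be the normalized component of $y_i$ orthogonal to $W_i$, or zero if that component vanishes. The invariance gives $\mathbb E\|U^\top\hat y_i\|^2\le n/(D-2n)$. By Markov's inequality, with probability at least $3/4$,

$$\sum_{i=1}^n\|U^\top\hat y_i\|^2\le\rho^2/4.\tag{15}$$

The nonzero $\hat y_i$ are orthonormal. By induction, $y_i=\hat y+u$ with $\hat y\in\operatorname{span}\{\hat y_j:j\le i\}$ and $u\in UE_{i-1}$. Under (15), $\|U^\top\hat y\|\le\rho\|\hat y\|/2$. Hence

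$$1\ge\|(I-UU^\top)y_i\|=\|(I-UU^\top)\hat y\|\ge\|\hat y\|/2.$$

It follows that $\operatorname{dist}(U^\top y_i,E_{i-1})\le\|U^\top\hat y\|\le\rho$, so $y_i$ is $(i-1)$-good.

Averaging over the seed yields a fixed $U$ for which the gap is at least $(\eta\rho/(4\kappa))^2$ with probability at least $3/4$. Since $\rho=cn^{-s}$ and $\eta=m^{-C_1}$, the theorem follows. □

## 5 Linear convergence under the convexity condition

This section shows that the two hypotheses of [6] lead to different behavior once the proximal term is removed. Their condition A.3′, which includes convex-concave saddle-point problems, reads as follows:

**N.3′** $\Psi_1+\Psi_2$ is convex on $X\times Y$, and $(x,y)\mapsto\Psi_1(x',y)+\Psi_2(x,y')$ is concave for every $(x',y')\in X\times Y$.

Write $z=(x,y)$ and $R(z):=(R_1(y),R_2(x))$.

**Proposition 5.1.** *Assume N.1, N.2 with $L\ge1$, and N.3′. Let $t=1/(2L)$ and $J=\lceil\log_2(12L)\rceil$. Given $z\in X\times Y$, set*

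$$r_0=z,\qquad r_{j+1}=R((1-t)z+tr_j),\qquad z^+=(1-t)z+tr_J.$$

*Then $\operatorname{gap}(z^+)\le(1-1/(4L))\operatorname{gap}(z)$. Consequently, $\mathcal O(L\log2L)$ best responses suffice to halve the gap.*

*Proof.* Consider the Nikaido–Isoda function

$$\Gamma(z,z'):=(\Psi_1+\Psi_2)(z)+g_1(x)+g_2(y)-\Psi_1(x',y)-\Psi_2(x,y')-g_1(x')-g_2(y').$$

It is convex in $z$ and vanishes for $z'=z$. Its maximum over $z'$ equals $\operatorname{gap}(z)$ and is attained at $R(z)$.

Put $\varrho=\|z-R(z)\|$ and $\tilde z=(1-t)z+tr_{J-1}$. Conditions N.1 and N.2 make $R$ an $L$-Lipschitz map. Thus $\|r_{j+1}-r_j\|\le2^{-j}\varrho$ and $\|r_J-\tilde z\|\le3\varrho$. Using N.2, $r_J=R(\tilde z)$ and (3), we get

$$\begin{aligned}\Gamma(r_J,r_{J+1})&\le\Gamma(\tilde z,r_{J+1})-\Gamma(\tilde z,r_J)+L\|r_J-\tilde z\|\|r_{J+1}-r_J\|\\&\le3L2^{-J}\varrho^2\le\operatorname{gap}(z)/2.\end{aligned}$$

Since $r_{J+1}=R(z^+)$, convexity yields

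$$\operatorname{gap}(z^+)\le(1-t)\Gamma(z,r_{J+1})+t\Gamma(r_J,r_{J+1})\le(1-t/2)\operatorname{gap}(z).\qquad\square$$

## A Proof of Lemma 3.2

We use the notation of Section 3. All implied constants in this appendix are absolute.

Let $W:=(1+|q|^{-2\delta}+\delta^2|q|^{-2s})^{-1}$. This is a Bernstein function of the real generator $|q|^2=(2-\zeta-\bar\zeta)/\tau^2$. The three summands of $1/B=1+q^{-\delta}+\delta q^{-s}$ make pairwise angles of at most $\pi/2$. Hence $|B|^2\le W\le3|B|^2$. We also note that

$$|B(q)|\ge\min\{1,|q|\}/3.\tag{16}$$

To construct $M$, write $H=H^\flat+H^\sharp$, where $H^\sharp(u):=H(u+1)-H(1)$. Both parts are Bernstein functions, and $H^\flat\le H(1)\le1$ on the positive axis. By (2), $H^\flat(\bar q)=\beta(1-P)$, where $0\le\beta\le1$ and $P$ has nonnegative Fourier coefficients summing to one. Thus

$$B+H^\flat(\bar q)K=1-\big((1-\beta)K+\beta PK\big)$$

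is a generator. So is

$$H^\sharp(\bar q)K(\bar q+1)=\frac{H^\sharp(\bar q)}{1+H(1)+H^\sharp(\bar q)},$$

and its modulus is at most one. With $c:=H'(1)B(1)\ge0$, define the generator

$$M:=B+H^\flat(\bar q)K+H^\sharp(\bar q)K(\bar q+1)+\frac{c\bar q}{1+\bar q}.$$

Then

$$\Lambda K-M=H^\sharp(\bar q)\big(K(q)-K(\bar q+1)\big)-\frac{c\bar q}{1+\bar q}.\tag{17}$$

For $\operatorname{Re}u\ge0$ and $|u|\ge1/2$, we have

$$\Big|\frac{uH'(u)}{H(u)}\Big|=\delta\,\Big|\frac{1+su^{\delta-s}}{1+\delta u^{\delta-s}}\Big|\le3\delta.\tag{18}$$

In particular, $c\le3\delta$.

Suppose first that $|q|\ge1$. Integrating (18) along a circular arc and a radial segment gives $H(\bar q+1)=H(q)(1+\mathcal O(\delta))$. Therefore

$$K(q)-K(\bar q+1)=\mathcal O(\delta)B(q)K(\bar q+1).$$

Thus (17) is $\mathcal O(\delta)$, which is $\mathcal O(\delta|B|^2)$ by (16).

Suppose next that $|q|\le1$. By (18) and $|H(u)|\le|u|^\delta$, we have $H'=\mathcal O(\delta)$ on $\{\operatorname{Re}u\ge1/2,\ |u|\le3\}$. Cauchy's estimate then gives

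$$H^\sharp(\bar q)=H'(1)\bar q+\mathcal O(\delta|q|^2).$$

Moreover, by (16),

$$K(q)-K(\bar q+1)=B(\bar q+1)-B(q)=B(1)+\mathcal O(|B(q)|).$$

The terms $c\bar q$ in (17) cancel. What remains is $\mathcal O(\delta|q||B|+\delta|q|^2)=\mathcal O(\delta|B|^2)$. □

## B Proof of Lemma 3.4

We again use the notation of Section 3, and write $d_k=d(x_k)$ and $\nu=n^{-s}$.

*Kernel bounds.* Since $H(u)\le u^s/\delta$ for $u>0$, evaluating (2) at $1-1/i$ gives $\sum_{j\ge i}h_j\le Ci^{-s}$. Integrating this tail bound, we obtain

$$\sum_{l\ge1}h_{m+l}\min\{1,l/r\}\le Cr^{-s}\qquad(m\ge0,\ r>0).\tag{19}$$

Define $H_m:=\sum_{l\ge1}h_{m+l}(I-S^l)$, so that $H_0=H$. By (19), $|H_m|\le C|1-\zeta|^s\le C|H|$, uniformly in $m$.

*Choice of endpoints.* Let $J'$ be one of the two components of $I^+\setminus I$, and let $J$ be its middle third. Choose a $1/n$-Lipschitz cutoff $\omega:\mathbb Z\to[0,1]$ that equals one on $J$ and vanishes outside $J'$. Since $\|x_k\|\le1$, (19) gives

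$$\|H_m(\omega x)-\omega H_mx\|\le\sum_{l\ge1}h_{m+l}\|\omega-S^l\omega\|\le C\sqrt n\,\nu.$$

Use this estimate for both $m$ and $0$, together with $|H_m|\le C|H|$. It follows that

$$\sum_{k\in J}\|(H_mx)_k\|^2\le C\mathcal E(J')+Cn\nu^2.$$

Set $\mathcal B(k):=n\|d_k\|^2+\sum_{m=1}^{2n}\|(H_mx)_k\|^2$. By averaging over the two middle thirds, we find $a$ in the left one and $b$ in the right one such that

$$\mathcal B(a)+\mathcal B(b)\le C\mathcal E(I^+\setminus I)+Cn\nu^2.\tag{20}$$

*The comparison sequence.* Let $\hat x_k=x_k$ for $a\le k\le b$. For $1\le m\le n$, put

$$\hat x_{a-m}=\pi_{x_a}(m/n),\qquad \hat x_{b+m}=\pi_{x_b}(m/n).$$

Set $\hat x_k=x^*$ elsewhere. By Lemma 2.2(d), for $k,k'\le a$,

$$\|\hat x_k-\hat x_{k'}\|\le\|d_a\|+3\min\{1,|k-k'|/n\},\qquad \|d(\hat x_k)\|\le C\|d_a\|.\tag{21}$$

The same bounds hold for $k,k'\ge b$, with $d_b$ in place of $d_a$. We now estimate $\hat f:=f(\hat x)$ using (5), (19) and (21).

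- For $k<a-n$, we have $\hat f_k=0$. For $a-n\le k\le a$, we have $\|\hat f_k\|\le C(\|d_a\|+\nu)$.

- For $k=a+m$ with $1\le m\le n$, we have $\hat f_k=(H_m\hat x)_a-(H_mx)_a$. Hence $\|\hat f_k\|\le\|(H_mx)_a\|+C(\|d_a\|+\nu)$.

- For $a+n<k\le b$, we have $\hat f_k=(H\hat x-Hx)_k$. Only terms with $j>n$ contribute, so $\|\hat f_k\|\le C\nu$.

- For $k=b+m$ with $1\le m\le2n$, we have
$$(H\hat x)_k=\sum_{j\ge1}h_j\big(\hat x_k-\hat x_{\max\{k-j,b\}}\big)+(H_m\hat x)_b.$$
Since $b-a>n$, the last term differs from $(H_mx)_b$ by at most $C\nu$. Hence $\|\hat f_k\|\le\|(H_mx)_b\|+C(\|d_b\|+\nu)$.

- For $k>b+2n$, we have $\hat f_k=-\sum_{j>n}h_j(\hat x_{k-j}-x^*)$. By Young's inequality, this part has $\ell^2$ norm at most $C\nu\sqrt N$.

Summing these bounds gives $\|\hat f\|^2\le C(\mathcal B(a)+\mathcal B(b)+N\nu^2)$.

On $I$ we have $\hat x_k=x_k$ and $\|(H\hat x-Hx)_k\|\le C\nu$. Proposition 3.3 applied to $\hat x$ therefore yields $\mathcal E(I)\le C\|\hat f\|^2+CN\nu^2$. The lemma now follows from (20). □
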